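# Controlled Diffusions with Bounded Costs and Actions Nearly Admit Change of Measures When Linear, but Not Always When Bilinear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girsanov's theorem turns the measurements of a partially observed or decentralized control problem into independent Brownian motions, provided they carry independent nondegenerate noise. Hogeboom-Burr and Yüksel showed that in discrete time, under continuity conditions, such noise can be added at an arbitrarily small loss, and they proposed the continuous-time problem. We study it on a finite horizon, for possibly degenerate diffusions with Lipschitz coefficients, continuous noiseless measurements, compact convex action sets and bounded continuous costs. As the added noise vanishes, the optimal cost always converges to the optimal cost over sampled-data policies. We compare this limit with the optimal cost over all well-posed Borel feedback policies, where for teams uniqueness is required of the loop closed by each subset of the agents. The two agree if each agent's measurement law is dominated uniformly in the controls. They also agree for every linear system with additive noise and linear measurements, however singular, and for any number of agents. They can differ for a bilinear system with one agent: with a cost in $[0,1]$, the noiseless optimum can be $0$ while the optimum at every positive noise level is arbitrarily close to $1$. The example belongs to a family indexed by a noise gain $g$, in which there is no gap exactly when $\int_0^1 g(v)^{-2/3}\,dv=\infty$.

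## 1. Introduction

Much of the theory of control under partial or decentralized information is carried out under a reference measure for which the measurements are independent and do not react to the controls. For diffusions this goes back to Beneš [1] and to Fleming and Pardoux [6]. For teams it is Witsenhausen's static reduction [20], used in continuous time by Charalambous [4]. Recent existence and discretization results [5, 16] rest on it.

The method needs independent nondegenerate noise in every measurement. It does not apply as it stands to exact sensors, to colored or shared noise, or to noise whose intensity depends on the state. Hogeboom-Burr and Yüksel [8] proposed to remove this restriction by adding a little noise. For discrete-time sequential teams with bounded continuous costs, convex action sets and weakly continuous measurement kernels, they proved that the resulting loss vanishes with the noise [8, Theorem 3.4]. They named continuous time as a direction for further work.

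We take up that question. Replace each measurement $Y^i$ of a controlled diffusion by $dZ^i=Y^i\,dt+\varepsilon\,d\beta^i$, with independent Brownian motions $\beta^i$. Does the optimal cost $J_\varepsilon$ converge to the optimal cost $J^*$ over well-posed feedback policies for the original measurements? For a finite horizon, Lipschitz coefficients, continuous measurement functions, compact convex action sets and bounded continuous costs, we prove the following.

1. $J_\varepsilon$ converges to the optimal cost $J_s$ over sampled-data policies (Theorem 3.3).
2. $J_s=J^*$ if each agent's measurement law is dominated uniformly in the controls. No joint absolute continuity is needed (Theorem 3.5).
3. $J_s=J^*$ for all linear systems with additive noise and linear measurements, with no rank or nestedness condition (Theorem 3.7). For teams, this uses uniqueness of the loop closed by every subset of the agents.
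4. $J_s>J^*$ for a bilinear system with one agent. In a family of systems containing it, an Osgood condition with exponent $2/3$ is necessary and sufficient for $J_s=J^*$ (Theorem 4.1).

So the continuous-time analogue of [8, Theorem 3.4] is false in general. In discrete time, an error passes through finitely many decisions, and continuity keeps it small. In continuous time, a measurement error can cause a control error that degrades the measurement, and this can repeat on every time scale. In our example an arbitrarily small error grows to a fixed size in a fixed time, whatever the controller does.

Two bodies of work are closest to ours. The first concerns vanishing observation noise in linear regulators and filters [15] and in nonlinear filters [19]. There the information does not depend on the control, whereas that dependence is the source of our gap. The second compares classes of policies. Piecewise constant controls are nearly optimal under full observation [13], and sampled-data policies are nearly optimal under nondegenerate observation noise [5, 16]. Georgiou and Lindquist [7] show, for one controller of a linear system, that deterministically well-posed feedback does not change the available information. Theorem 3.7 needs a counterpart of this for almost sure uniqueness and for several agents who can signal to each other. Yong and Zhang [21] separate open-loop from closed-loop values in a fully observed path-dependent problem outside the usual regularity assumptions. Our example is Markovian, with bilinear coefficients and a Lipschitz cost.

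## 2. Continuous-Time Stochastic Control with Noiseless Measurements

There are $N\ge1$ decision makers (DMs). The state $X_t\in\mathbb R^d$ and the measurements $Y^i_t\in\mathbb R^{m_i}$ satisfy
$$dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t,\qquad Y^i_t=h^i(X_t),\qquad 0\le t\le T, \tag{2.1}$$
where $u_t=(u^1_t,\dots,u^N_t)\in\mathbb U=\prod_i\mathbb U^i$. Noisy measurements are covered by making them part of the state. The cost is
$$J(u)=E\Big[\int_0^Tc(X_t,u_t)\,dt+c_T(X_T)\Big].$$
We assume the following throughout.

- **(A1)** The functions $c$ and $c_T$ are bounded and continuous.
- **(A2)** Each $\mathbb U^i$ is a nonempty compact convex subset of a Euclidean space.
- **(A3)** The functions $b,\sigma,h^i$ are continuous, and $b,\sigma$ are Lipschitz in $x$, uniformly in $u$.

A *basis* is a filtered probability space satisfying the usual conditions, with a Brownian motion $W$ and an $\mathcal F_0$-measurable $X_0$ of prescribed law $\mu$. A *control* is a progressively measurable $\mathbb U$-valued process on a basis. It determines $X$ uniquely. Controls that agree $dt\otimes P$-almost everywhere are identified.

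Let $\mathcal C^i=C([0,T];\mathbb R^{m_i})$. A *policy* $\gamma=(\gamma^1,\dots,\gamma^N)$ consists of Borel maps $\gamma^i:[0,T]\times\mathcal C^i\to\mathbb U^i$ that are causal, meaning that $\gamma^i(t,y)$ depends only on $y|_{[0,t]}$. The *loop equation* of DM $i$ is
$$u^i_t=\gamma^i(t,Y^i).$$
A *solution* is a control that satisfies all $N$ loop equations.

**Definition 2.1.** A policy is *well posed* if it has a solution and the following holds for every set $S$ of DMs. If two controls on the same basis agree outside $S$, and both satisfy the loop equations of the DMs in $S$, then they are equal.

For $N=1$ this is weak existence with pathwise uniqueness. We use the Yamada–Watanabe theorem for a fixed initial law [14]: if a stochastic differential equation with Borel causal coefficients has these two properties, then all its solutions are given by one Borel causal function of $(X_0,W)$. A well-posed policy therefore has a definite cost $J(\gamma)$. Put
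$$J^*=\inf\{J(\gamma):\gamma\text{ is well posed}\}.$$

**Remark 2.2.** For teams, uniqueness of the full loop alone would let information travel where there is no channel. Let $K$ be a random bit, $\mathbb U^i=[0,1]$, $Y^1=\int u^1dt$ and $Y^2=(K,Y^1,\int u^2dt)$. DM 1 plays $1$ if $Y^1$ starts with slope $1$, and $0$ otherwise. DM 2 plays $0$ if $Y^1_t=Kt$ or if $\int u^2dt$ starts with slope $1$, and plays $1$ otherwise. The only solution has $u^1=K$, although nothing reaches DM 1. Taking $S=\{1\}$ in Definition 2.1 excludes this.

Given a grid $0=t_0<\dots<t_n=T$, a *block policy* is one for which the path of $u^i$ on $(t_k,t_{k+1}]$ depends only on $Y^i|_{[0,t_k]}$. Every policy with a fixed positive delay is a block policy. A block policy is *sampled* if
$$u^i_t=\pi^i_k(Y^i_{t_0},\dots,Y^i_{t_k}),\qquad t_k<t\le t_{k+1},$$
and *continuous sampled* if the maps $\pi^i_k$ are continuous. Block policies are well posed, by induction over the grid. Let $J_s$ be the infimum of the cost over sampled policies on all grids. Then $J^*\le J_s$.

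### 2.1. Static reduction via change of measures

Fix $\varepsilon>0$. Under a reference measure $\mathbb Q$, let the $Z^i/\varepsilon$ be independent standard Brownian motions, independent of $(X_0,W)$. For any policy $\gamma$, set $u^i_t=\gamma^i(t,Z^i)$, solve (2.1), and define
$$L=\exp\Big(\frac1{\varepsilon^2}\sum_i\Big[\int_0^TY^i_t\cdot dZ^i_t-\frac12\int_0^T|Y^i_t|^2dt\Big]\Big).$$
Then $E_{\mathbb Q}L=1$. Indeed, stop the exponential when $|X|$ reaches $n$. Under the resulting measure, $X$ still solves (2.1) with a Brownian motion $W$. By linear growth of the coefficients, the probability of stopping before $T$ tends to zero as $n\to\infty$.

Under $L\cdot\mathbb Q$ we have
$$dZ^i_t=Y^i_t\,dt+\varepsilon\,d\beta^i_t,$$
where $\beta=(\beta^1,\dots,\beta^N)$ is a Brownian motion independent of $(X_0,W)$. Let $J_\varepsilon$ be the infimum over all $\gamma$ of the cost under $L\cdot\mathbb Q$. Once $L$ is absorbed into the cost, this is a static problem with independent measurements.

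**Definition 2.3.** The problem is *nearly static reducible* if $J_\varepsilon\to J^*$ as $\varepsilon\downarrow0$.

## 3. Problems That Are Nearly Static Reducible

### 3.1. Supporting results

We use three standard facts. Here $\|\cdot\|_1$ is the norm of $L^1[0,T]$.

- **(F1)** The laws of $X$ under all controls form a tight family on path space.
- **(F2)** On a fixed basis, if $u^n\to u$ in $dt\otimes P$-measure on $[0,t]$, then the states converge in probability, uniformly on $[0,t]$. For $t=T$, the costs converge.
- **(F3)** For any policy $\gamma^i$ and probability measure $\nu$ on $\mathcal C^i$, there are continuous sampled $\gamma^i_n$ with $\int\|\gamma^i_n(\cdot,y)-\gamma^i(\cdot,y)\|_1\,\nu(dy)\to0$. For a block policy, they can be chosen to use on each block only samples taken up to the start of that block.

The first two follow from the Burkholder and Gronwall inequalities, after localizing $X_0$. For the third, average $\gamma^i$ over the preceding cell of a fine grid, or over the current cell for a block policy. Condition these averages on finitely many samples, apply the theorems of Lusin and Tietze, and project onto $\mathbb U^i$.

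The next lemma adapts the Lusin step of [8].

**Lemma 3.1.** *The cost of every block policy is a limit of costs of continuous sampled policies. Hence $J_s$ is the infimum over either class.*

*Proof.* Replace the blocks one at a time, starting from the last. Suppose the rules after $t_{k+1}$ are already continuous sampled. The law of $Y^i|_{[0,t_k]}$ does not depend on the rules after $t_k$. So (F3) gives continuous sampled rules on $(t_k,t_{k+1}]$ whose actions converge to the original ones. By (F2) and continuity of the later rules, the later actions and states converge, one grid interval after another. Each of the finitely many replacements thus changes the cost by as little as we wish. ∎

**Lemma 3.2.** *Let $\pi$ be a continuous sampled policy. Let $u^n$ be controls on one basis, with states $X^n$, such that*
$$u^{n,i}_t=\pi^i_k(\hat Y^{n,i}_0,\dots,\hat Y^{n,i}_k),\qquad t_k+\delta_n<t\le t_{k+1},$$
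*where $\delta_n\to0$ and $\hat Y^{n,i}_k-h^i(X^n_{t_k})\to0$ in probability. Then $J(u^n)\to J(\pi)$.*

*Proof.* If the states converge to the state under $\pi$ on $[0,t_k]$, then the controls converge on $(t_k,t_{k+1}]$. Apply (F2) and induction. ∎

### 3.2. The vanishing noise limit

**Theorem 3.3.** *Under A1–A3, $J_\varepsilon\ge J_s$ for every $\varepsilon>0$, and $\lim_{\varepsilon\downarrow0}J_\varepsilon=J_s$. Thus the problem is nearly static reducible if and only if $J_s=J^*$.*

*Proof.* **Step 1.** Fix $\varepsilon$ and $\gamma$, and apply (F3) with the law of $Z^i$ under $\mathbb Q$. By (F2), the states and the densities $L_n$ converge in $\mathbb Q$-probability. The densities and their limit all have mean one, so they converge in $L^1(\mathbb Q)$. Hence $J_\varepsilon$ is an infimum over policies that are sampled in $Z$.

For such a policy, the loop is solved interval by interval from $(X_0,W,\beta)$. Once the path of $\beta$ is fixed, $Z^i_{t_k}$ is a function of $Y^i|_{[0,t_k]}$, and the policy acts as a block policy for (2.1). By Lemma 3.1, its conditional cost given $\beta$ is at least $J_s$.

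**Step 2.** Let $\pi$ be a continuous sampled policy. In the perturbed problem, let DM $i$ play a fixed action on $(t_k,t_k+\varepsilon]$, and then apply $\pi^i_k$ to the estimates
$$\hat Y^i_l=\varepsilon^{-1}(Z^i_{t_l+\varepsilon}-Z^i_{t_l}),\qquad l\le k.$$
Their noise has covariance $\varepsilon I$. With (F1), this gives $\hat Y^i_l-Y^i_{t_l}\to0$ in probability. By Lemma 3.2, $\limsup J_\varepsilon\le J(\pi)$, and Lemma 3.1 completes the proof. ∎

### 3.3. Individually dominated measurements

Consider the following condition on DM $i$.

- **(A4)** There is a probability measure $\nu^i$ on $\mathcal C^i$ such that $\sup_uP(Y^i\in H)\to0$ as $\nu^i(H)\to0$. Here $H$ ranges over Borel sets, and the supremum is over all controls.

Girsanov's theorem and the Cauchy–Schwarz inequality give A4 in two common situations.

(a) The matrix $\sigma$ does not depend on $u$, and $b(x,u)=b_0(x)+\sigma(x)\theta(x,u)$ with $b_0$ Lipschitz and $\theta$ bounded. The continuous functions $h^i$ are arbitrary. This includes uniformly elliptic diffusions with bounded controlled drift.

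(b) Each measurement has the form $dY^i=\theta^i(X,u)\,dt+M_i\,dW$, with $\theta^i$ bounded and $M_i$ a constant matrix of full row rank. The DMs may share their noise, in which case no change of measure need make their measurements independent.

**Proposition 3.4.** *Assume A1–A3, and let $\gamma$ be a policy. Suppose that for each $i$, either A4 holds or $y\mapsto\gamma^i(\cdot,y)$ is continuous from $\mathcal C^i$ to $L^1$. Then $\gamma$ has a solution whose cost is at least $J_s$.*

*Proof.* **Step 1.** Write $\gamma(Y)$ for the path $(\gamma^i(\cdot,Y^i))_i$. There are continuous sampled policies $\gamma_n$ with
$$\eta_n:=\sup_uE\|\gamma_n(Y)-\gamma(Y)\|_1\to0. \tag{3.1}$$
Under A4, use (F3) with $\nu^i$. If $\gamma^i$ is continuous, apply it to the polygonal interpolation of the samples and average over the preceding grid cell. These approximations converge uniformly on compact subsets of $\mathcal C^i$, which suffices by (F1).

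**Step 2.** Let $(X^n,u^n)$ be the state and control under $\gamma_n$. Along a subsequence, $(X^n,W)$ converges in law to a pair $(X,W)$. Let $Y^i=h^i(X)$. Each $\gamma_m$ is continuous as a map into $L^1$, so (3.1) gives
$$E\|\gamma_m(Y)-\gamma_l(Y)\|_1\le\eta_m+\eta_l.$$
Thus $\gamma_m(Y)$ converges to an adapted process $u$. Since also $E\|u^n-\gamma_m(Y^n)\|_1\le\eta_n+\eta_m$, the triples $(X^n,W,u^n)$ converge in law to $(X,W,u)$, with the $L^1$ topology on controls.

The martingale problem for the pair (state, Brownian motion), with test functions in $C_c^2$, involves only bounded continuous functionals of the triple. It therefore passes to the limit. So $W$ is a Brownian motion in the filtration of $(X,W)$, and $X$ solves (2.1) with control $u$. Now (3.1) applies to this control and gives $u=\gamma(Y)$. Finally, $J(u)=\lim J(\gamma_n)\ge J_s$. ∎

Combining this with Theorem 3.3 gives the following.

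**Theorem 3.5.** *If A1–A3 hold, and A4 holds for every DM, then the problem is nearly static reducible. Moreover, $J^*$ is unchanged if the infimum is extended to all policies whose solution is unique in law.*

### 3.4. Linear systems are nearly static reducible

Now let
$$dX_t=\Big(AX_t+\sum_jB_ju^j_t\Big)dt+G\,dW_t,\qquad Y^i_t=C_iX_t. \tag{3.2}$$
Condition A4 may fail here, since a control can reach a measurement along a direction that carries no noise.

Take a point of each $\mathbb U^j$ as its origin. The resulting constant drift is absorbed into $A$ by adding a state coordinate equal to $1$. Let $\mathcal O_i$ be the row space of $C_i$.

The next lemma combines two known devices: differentiating noise-free outputs [3], and signaling through the plant [2, 12].

**Lemma 3.6.** *Let $\ell\in\mathcal O_i$ satisfy $\ell G=0$. Then $J_s$ is unchanged by adding $\ell A$ to $\mathcal O_i$. It is also unchanged by adding $\mathcal O_j$ to $\mathcal O_i$, for any $j$ with $\ell B_j\mathbb U^j\ne\{0\}$.*

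*Proof.* More information cannot increase $J_s$. For the converse, let $\pi$ be a continuous sampled policy for the enlarged measurements. The path $\ell X$ has derivative $\ell AX+\sum_j\ell B_ju^j$. After each sampling time $t_k$, let all DMs play $0$ during a slot of length $\delta$. By (F1), the difference quotient of $\ell X$ over this slot estimates $\ell AX_{t_k}$, with an error that tends to zero in probability as $\delta\to0$. Lemma 3.2 gives the first claim.

For the second, choose $v\in\mathbb U^j$ with $\ell B_jv\ne0$. DM $j$ quantizes $Y^j_{t_k}$ to $m$ bits. In $m$ further slots it plays $0$ or $v$ according to these bits, while the others play $0$. DM $i$ subtracts the first difference quotient from the later ones, and so decodes all $m$ bits with probability tending to one as $\delta\to0$. Let $m\to\infty$, with quantizers converging locally uniformly to the identity, and let $\delta\to0$ sufficiently fast. Lemma 3.2 applies again. ∎

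**Theorem 3.7.** *Under A1 and A2, every system of the form (3.2) is nearly static reducible. The number of DMs, the matrices and the initial law are arbitrary.*

**Proof program.** We enlarge the measurements by Lemma 3.6 until nothing more can be added. Each DM can then subtract the effects of certain controls, and all other controls are masked by noise. We show that a well-posed policy is a function of the remaining signals, which satisfy A4, and apply Proposition 3.4.

*Proof.* Let $\gamma$ be well posed. By Theorem 3.3, it suffices to prove $J(\gamma)\ge J_s$.

**Step 1: enlarging the measurements.** Let
$$R^j_t=\int_0^te^{A(t-s)}B_ju^j_s\,ds.$$
Add each $R^j$ to the state and to the measurement of DM $j$. This leaves $J_s$ unchanged, because DM $j$ can compute $R^j$ from its own earlier actions. We keep the same notation for the enlarged system. Its response $R^j_t$ is then a linear function of the measurement of DM $j$ at time $t$.

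Apply Lemma 3.6 until no $\mathcal O_i$ can grow. This takes finitely many steps and changes neither $J_s$ nor the loop equations of $\gamma$. With $S_i=\{j:\mathcal O_j\subset\mathcal O_i\}$, we now have
$$\ell\in\mathcal O_i,\ \ell G=0\quad\Longrightarrow\quad \ell A\in\mathcal O_i\ \text{ and }\ \ell B_j\mathbb U^j=\{0\}\text{ for }j\notin S_i. \tag{3.3}$$
Choose a matrix $\Pi_i$ with row space $\mathcal O_i$, using the same matrix for DMs with the same space. Define
$$\Xi^i=\Pi_i\Big(X-\sum_{j\in S_i}R^j\Big).$$
This is a linear function of the enlarged measurement of DM $i$. It is determined by $X_0$, $W$ and the controls outside $S_i$.

**Step 2: the signal $\Xi^i$ satisfies A4.** Fix $i$ and drop it from the notation. Let $M=\Pi G$, with Moore–Penrose inverse $M^+$. For an arbitrary control, put $\hat X=X-\sum_{j\in S}R^j$ and $v_t=\sum_{j\notin S}B_ju^j_t$. Then
$$d\Xi=\Pi(A\hat X+v)\,dt+M\,dW.$$
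The rows of $(I-MM^+)\Pi$ lie in $\mathcal O$ and annihilate $G$. By (3.3), there is a matrix $\Lambda$ with
$$(I-MM^+)\Pi A=\Lambda\Pi,\qquad (I-MM^+)\Pi v=0. \tag{3.4}$$

We construct from $\Xi$ an uncontrolled trajectory with the same output. Enlarge the basis by an independent pair $(\vartheta,W'')$, where $\vartheta$ is uniform and $\mathcal F_0$-measurable, and $W''$ is a Brownian motion. Use $\vartheta$ to draw $X'_0$ from $\mu$ conditioned on $\Pi x=\Xi_0$. Then $X'_0$ has law $\mu$. Solve the linear equations
$$dX'=AX'dt+G\,dW',\qquad dW'=M^+(d\Xi-\Pi AX'dt)+(I-M^+M)\,dW'', \tag{3.5}$$
with $W'_0=0$. The pair $(X'_0,W')$ is a Borel causal function of $(\Xi,\vartheta,W'')$, and this function does not depend on the control.

Let $\Delta=\hat X-X'$. By (3.4) and (3.5), $d(\Pi\Delta)=\Lambda\Pi\Delta\,dt$, and $\Pi\Delta_0=0$. Hence
$$\Pi X'=\Xi. \tag{3.6}$$
Moreover $dW'=d\bar W+\theta\,dt$, where
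$$\bar W=M^+MW+(I-M^+M)W''$$
is a Brownian motion and $\theta=M^+\Pi(A\Delta+v)$. We have $d\Delta=(A\Delta+v-G\theta)\,dt+G\,d(W-\bar W)$, so Gronwall's inequality gives
$$|\theta_t|\le C\Big(1+|X_0|+|X'_0|+\sup_{s\le t}(|W_s|+|W''_s|)\Big), \tag{3.7}$$
with $C$ independent of the control.

Conditionally on $\mathcal F_0$, Novikov's condition holds on all sufficiently short intervals. By [9, Corollary 3.5.14] and Girsanov's theorem, $W'$ is a Brownian motion under a measure $P'$ that is equivalent to $P$ and agrees with it on $\mathcal F_0$.

By (3.6), the law of $\Xi$ under $P'$ is the law $\nu$ of $\Pi X$ under zero control. Its law under $P$ is therefore equivalent to $\nu$. By (3.7),
$$\log\frac{dP}{dP'}=\int_0^T\theta\cdot d\bar W+\frac12\int_0^T|\theta|^2dt$$
is bounded in $P$-probability, uniformly in the control. For every $k>0$,
$$P(\Xi\in H)\le P(dP/dP'>k)+k\,\nu(H).$$
Thus $\Xi$ satisfies A4.

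**Step 3: the actions of $S$ are functions of $\Xi$.** We claim that there is a Borel causal map $\psi$ such that, for every control,
$$\text{the loop equations of all }j\in S\text{ hold}\quad\Longleftrightarrow\quad u^S=\psi(\Xi). \tag{3.8}$$
The measurements of the DMs in $S$ are linear functions of $\Pi X=\Xi+\Pi\sum_{j\in S}R^j$. Their loop equations therefore say that the pair of paths $(\Xi,u^S)$ lies almost surely in a fixed Borel set $\mathcal R$.

Consider the reduced loop, in which the DMs of $S$ use $\gamma$ and the others play $0$. It has pathwise uniqueness by Definition 2.1. Suppose a control $u$ satisfies the loop equations of $S$. By (3.6), $(u^S,0)$ solves the reduced loop under $P'$, with initial state $X'_0$ and Brownian motion $W'$. Such a control exists because $\gamma$ has a solution. The Yamada–Watanabe theorem now gives a Borel causal map $\Phi$ such that every such control satisfies
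$$u^S=\Phi(X'_0,W')=:\Psi(\Xi,\vartheta,W'')\quad\text{almost surely}.$$

Under $P$, the pair $(\Xi,u^S)$ is independent of $(\vartheta,W'')$, and the law of $\Xi$ is equivalent to $\nu$. By Fubini's theorem, $\Psi(\xi,\cdot,\cdot)$ is almost surely constant for $\nu$-almost every $\xi$. Fixing a suitable value of its last two arguments gives a causal map $\psi$ and the forward implication in (3.8). It also shows that $(\xi,\psi(\xi))\in\mathcal R$ for $\nu$-almost every $\xi$. The reverse implication follows, since the law of $\Xi$ is equivalent to $\nu$ under every control.

**Step 4: approximation.** Write $\psi_i$ for the map constructed for DM $i$, using the same map for DMs with the same $\mathcal O_i$. Let $\psi^i$ be its $i$th component. Apply Proposition 3.4 to the measurements $\Xi^i$ and the policy $(\psi^i)_i$. These measurements are functions of the enlarged ones, so their optimal sampled cost is at least $J_s$. We obtain a control $u$ with
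$$u^i=\psi^i(\Xi^i)\ \text{ for all }i,\qquad J(u)\ge J_s.$$

It remains to show that $u$ satisfies the loop equations of $\gamma$. We use induction on $\dim\mathcal O_i$. Suppose they hold for the DMs in $S^-=\{j:\mathcal O_j\subsetneq\mathcal O_i\}$. Define $\tilde u$ by $\tilde u^{S_i}=\psi_i(\Xi^i)$, and $\tilde u^j=u^j$ for $j\notin S_i$. This change does not affect $\Xi^i$. By (3.8), $\tilde u$ satisfies the loop equations of $S_i$.

For $j\in S_i\setminus S^-$ we have $\Xi^j=\Xi^i$ and $\psi_j=\psi_i$, so $\tilde u^j=u^j$. Thus $u$ and $\tilde u$ agree outside $S^-$, and both satisfy the loop equations of $S^-$. Definition 2.1 gives $u=\tilde u$, which completes the induction. Hence $J(\gamma)=J(u)\ge J_s$. ∎

## 4. Bilinear Problems Need Not Be Nearly Static Reducible

Let $g:\mathbb R\to\mathbb R$ be Lipschitz, with $g(0)=0$, and positive and nondecreasing on $(0,\infty)$. Let $N=1$ and $T=1$, let $\mathbb U$ be the closed unit disc, and put $\mathbf n(k)=(\cos k,\sin k)$. Consider the following system, started at zero:
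$$\begin{aligned}
dK&=dW^1, & dF&=I\,dt+g(D)\,dW^2,\\
dI&=K\,dt, & dD&=\big(1-u\cdot\mathbf n(K)\big)\,dt+g(D)\,dW^3.
\end{aligned} \tag{4.1}$$
The measurement is $Y=(F,D)$. The cost is $E\min(1,a|D_1|)$, where $a>0$.

The controller tries to point in the moving direction $K$. Pointing errors cause damage $D$, and damage makes both sensors noisy. As long as there is no damage, $F''=K$ reveals the direction exactly.

**Theorem 4.1.** *For the problem (4.1), with $g$ as above, the following hold.*

*(i) $J^*=0$, and this value is attained by a well-posed policy.*

*(ii) If $\int_0^1g(v)^{-2/3}dv<\infty$, then $J_s>0$, and $J_s\to1$ as $a\to\infty$.*

*(iii) If $\int_0^1g(v)^{-2/3}dv=\infty$, then $J_s=0$.*

*Thus the problem is nearly static reducible if and only if the integral diverges.*

If $g(v)=v^\alpha$ for small $v>0$, with $\alpha\ge1$, the condition is $\alpha\ge3/2$.

**Corollary 4.2.** *For every $\eta>0$ there is a single-agent problem satisfying A1–A3, with cost in $[0,1]$, such that $J^*=0$ and $J_\varepsilon\ge1-\eta$ for all $\varepsilon>0$. Its drift is affine in the state and in the action separately, its diffusion matrix is affine in the state and uncontrolled, and its measurement is linear. Every policy with a fixed positive delay also costs at least $1-\eta$.*

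*Proof.* Take $g(v)=v$ and $a$ large. Add $\xi=\mathbf n(K)$ to the state. It satisfies $d\xi=-\frac12\xi\,dt+(-\xi_2,\xi_1)\,dW^1$, and the drift of $D$ becomes $1-u\cdot\xi$. Apply Theorem 4.1, Theorem 3.3 and Lemma 3.1. ∎

**Proof program.** When the sensor noise has level $s$, the least achievable rate of damage is of order $s^{2/3}$. Under a sampled policy, damage starts at once, and at best it grows like a solution of $\dot D=g(D)^{2/3}$ started just above zero. Osgood's condition decides whether such solutions stay small. Exact feedback follows the solution $D\equiv0$.

We run the system beyond time $1$ when convenient. Put
$$\rho(u,k)=1-u\cdot\mathbf n(k)\ge0,\qquad R_t=\int_0^t\rho(u_s,K_s)\,ds.$$
Let $\kappa=g(D)/D$, with $\kappa=0$ when $D=0$, and let $M$ be the stochastic exponential of $\int\kappa\,dW^3$. Variation of constants gives
$$D_t=M_t\int_0^tM_s^{-1}\,dR_s. \tag{4.2}$$
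In particular $D\ge0$. Since $|\kappa|$ is bounded by the Lipschitz constant of $g$, the laws of $\log M$ on $[0,2]$ under all controls form a tight family. So $M^*=\sup_{s,t\le2}M_t/M_s$ is bounded in probability, uniformly in the control, and
$$R_t/M^*\le D_t\le M^*R_t,\qquad t\le2. \tag{4.3}$$

### 4.1. Exact feedback

*Proof of Theorem 4.1(i).* For a measurement path $(F,D)$ and $t>0$, let
$$k_t=\lim_{n\to\infty}n^2\big(F_t-2F_{t-1/n}+F_{t-2/n}\big)$$
when the limit exists and is finite. Otherwise, and for $t=0$, put $k_t=0$. Let $t^*=\inf\{t:D_t\ne0\}$, and define
$$\gamma(t,F,D)=\begin{cases}
\mathbf n(k_t),& t\le t^*,\\
\mathbf n(k_{t^*}),& t>t^*\text{ and }D\text{ has right derivative }1\text{ at }t^*,\\
0,&\text{otherwise.}
\end{cases}$$
This map is Borel and causal. The control $u=\mathbf n(K)$ gives $D\equiv0$ and $k=K$, so it is a solution with zero cost.

In any solution, $k_t=K_t$ for $t\le t^*$. On the event $\{t^*<1\}$, the control is a constant $u$ after $t^*$. By (4.2), the right derivative of $D$ at $t^*$ is then $\rho(u,K_{t^*})$. If $u=0$, this derivative is $1$, and $\gamma$ prescribes $\mathbf n(K_{t^*})$. If $u=\mathbf n(K_{t^*})$, it is $0$, and $\gamma$ prescribes $0$. Both cases are contradictory. Hence $t^*\ge1$ almost surely, and $u=\mathbf n(K)$ is the only solution. ∎

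The last two clauses of $\gamma$ are never executed. They use a self-reference familiar from continuous-time games [18], and serve only to exclude solutions that leave $D=0$ spontaneously. In contrast with Remark 2.2, the controller does have the information it uses: under any control, $F$ determines $K$ for as long as $D$ has stayed at zero.

### 4.2. A lower bound for all sampled policies

The controller can learn about $K$ from $D$ by pointing away from it on purpose. The next lemma bounds the information so gained by the damage done. This is the principle behind lower bounds in bandit optimization and dynamic pricing [10, 17].

**Lemma 4.3.** *There is an absolute constant $b_*\in(0,1]$ with the following property. Let $0<s\le1$ and $\tau=s^{2/3}/20$. Under any sampled policy, with its last action held after time $1$, and for any bounded stopping time $S$,*
$$P\Big(R_{S+\tau}-R_S\ge b_*\tau^2\ \text{ or }\ \min_{[S,S+\tau]}g(D)<s\ \Big|\ \mathcal F_S\Big)\ge\frac12 .$$

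*Proof.* All probabilities below are conditional on $\mathcal F_S$. Let $H$ be the complement of the event in the statement, and put $w_t=K_{S+t}-K_S$.

**Step 1: freezing the direction.** Let $\tau'$ be the infimum of the times $t\le\tau$ at which
$$R_{S+t}-R_S\ge b_*\tau^2,\qquad g(D_{S+t})<s,\qquad\text{or}\qquad|w_t|\ge3\sqrt\tau,$$
with $\tau'=\tau$ if there is none. For $t<\tau'$, set
$$\theta_t=\frac1{g(D_{S+t})}\Big(\int_0^tw_r\,dr,\ \ \rho(u_{S+t},K_{S+t})-\rho(u_{S+t},K_S)\Big),$$
and set $\theta_t=0$ afterwards.

The function $\rho(u,\cdot)$ is nonnegative, and its second derivative is bounded by $1$ in absolute value. Hence $|\partial_k\rho|^2\le2\rho$, and Taylor's formula gives
$$|\rho(u,K_{S+t})-\rho(u,K_S)|^2\le4\rho(u,K_{S+t})\,w_t^2+\tfrac12w_t^4 .$$
It follows that
$$\int_0^\tau|\theta_t|^2dt\le\frac{3\tau^4+36\tau^3+\frac{81}2\tau^3}{s^2}\le\frac{80\tau^3}{s^2}=\frac1{100}.$$

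By Girsanov's theorem, there is a measure $P^\circ$ under which $w$ and
$$W^\circ_t=(W^2,W^3)_{S+t}-(W^2,W^3)_S+\int_0^t\theta_r\,dr$$
are independent Brownian motions. The relative entropy of $P$ with respect to $P^\circ$ is at most $1/200$. By Pinsker's inequality, $P(H)\le P^\circ(H)+1/20$.

Continue the closed loop from time $S$ with $K$ frozen at $K_S$, and with $W^\circ$ driving $(F,D)$. Call the resulting control $u^\circ_t$, $0\le t\le\tau$. Because the policy is sampled, this loop has a unique strong solution. So $u^\circ$ is independent of $w$ under $P^\circ$. By the choice of $\theta$, the true pair $(F,D)$ solves the same equations up to $S+\tau'$. Therefore $u^\circ_t=u_{S+t}$ for $t\le\tau'$.

**Step 2: an independent control cannot track.** By Step 1, $H$ is contained in the union of $\{\max_{t\le\tau}|w_t|\ge3\sqrt\tau\}$ and
$$H'=\Big\{\max_{t\le\tau}|w_t|<3\sqrt\tau,\ \ \int_0^\tau\rho(u^\circ_t,K_S+w_t)\,dt<b_*\tau^2\Big\}.$$
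The first event has $P^\circ$-probability at most $1/9$, by Doob's inequality.

For $|k-k'|\le6\sqrt\tau<2$ and any $u\in\mathbb U$,
$$\rho(u,k)+\rho(u,k')\ge2-2\cos\frac{k-k'}2\ge\frac{(k-k')^2}5 .$$
Fix $u^\circ$ and take two independent copies $w,w'$. If both satisfy the conditions defining $H'$, then $\int_0^\tau(w-w')^2dt<10b_*\tau^2$. By Brownian scaling,
$$P^\circ(H'\mid u^\circ)^2\le\Pr\Big(\int_0^1B_t^2\,dt<5b_*\Big),$$
where $B$ is a standard Brownian motion. Choose $b_*$ so that the right side is at most $1/16$. Then $P(H)\le\frac19+\frac14+\frac1{20}<\frac12$. ∎

*Proof of Theorem 4.1(ii).* Fix a sampled policy. Let $\zeta$ be the exit time of $M$ from $(1/2,2)$, and put
$$T_r=\inf\{t:R_t\ge r\}\wedge\zeta\wedge1.$$
By (4.2), $D\ge R/4$ up to time $\zeta$.

Take $r$ small enough that $s=g(r/4)\le1$, and let $\tau=s^{2/3}/20$. Divide the time after $T_r$ into windows of length $\tau$. Call a window a success if the event of Lemma 4.3 occurs in it.

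On $[T_r,T_{2r})$ we have $g(D)\ge s$. Each success contained in this interval therefore adds at least $b_*\tau^2$ to $R$. So $T_{2r}$ occurs no later than the end of success number $\lceil r/(b_*\tau^2)\rceil$. By Lemma 4.3, the expected wait for each success is at most two windows. Hence
$$E[T_{2r}-T_r]\le\frac{2r}{b_*\tau}+2\tau\le C\int_{r/8}^{r/4}g(v)^{-2/3}dv+Cr^{2/3},$$
where $C$ depends only on the Lipschitz constant of $g$.

The control is constant on the first sampling interval. Therefore $R_t>0$ for all $t>0$ almost surely, and $T_r\downarrow0$ as $r\downarrow0$. Summing over dyadic levels gives
$$E\,T_r\le C\int_0^rg(v)^{-2/3}dv+Cr^{2/3}.$$
The right side does not depend on the policy, and tends to zero with $r$. For $0<t<1$,
$$P(R_1<r)\le P(\zeta\le t)+t^{-1}E\,T_r.$$
Let $r\downarrow0$ and then $t\downarrow0$, using tightness of $\log M$. Together with (4.3), this yields
$$\lim_{r\downarrow0}\ \sup_{\text{sampled policies}}P(D_1<r)=0.$$
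Both claims in (ii) follow. ∎

### 4.3. A matching policy

We use finite-difference probing, as in Kiefer and Wolfowitz [11], with a step adapted to the measured damage.

*Proof of Theorem 4.1(iii).* **Step 1: the policy.** Let $\lambda\ge1$ be a constant, fixed in Step 2. Let $r$ and $h$ be small positive numbers, with $1/h$ an integer. Start from $t_0=0$ and the estimate $\hat K_0=0$.

If $D_{t_m}>r$, play $0$ from then on. Otherwise let $\tau_m$ be the least multiple of $h$ strictly greater than $g(D_{t_m})^{2/3}$. Put
$$\delta_m=\lambda\sqrt{\tau_m},\qquad t_{m+1}=t_m+2\tau_m.$$
Play $\mathbf n(\hat K_m+\delta_m)$ on the first half of $(t_m,t_{m+1}]$ and $\mathbf n(\hat K_m-\delta_m)$ on the second half. Then update
$$\hat K_{m+1}=\hat K_m+\frac{D_{t_{m+1}}-2D_{t_m+\tau_m}+D_{t_m}}{2\tau_m\sin\delta_m}. \tag{4.4}$$
This is a sampled policy on the grid of mesh $h$. We take $r$ and $h$ so small that $\delta_m\le1$ and $\tau_m\le1/2$.

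Let $x_m=K_{t_m}-\hat K_m$. Let $\bar m$ be the first $m$ with $t_m\ge1$, $D_{t_m}>r$ or $|x_m|>1$. Then $\bar m$ is bounded and $t_{\bar m}\le2$.

**Step 2: the error contracts.** Condition on $\mathcal F_{t_m}$, on the event $\{m<\bar m\}$. Write $x,\tau,\delta$ for $x_m,\tau_m,\delta_m$, and $\|\cdot\|_4$ for the conditional $L^4$ norm. Let $w^*$ be the maximum of $|K-K_{t_m}|$ over $[t_m,t_{m+1}]$. In this step, $C$ depends only on the Lipschitz constant of $g$. Since $1-\cos z\le z^2/2$,
$$R_{t_{m+1}}-R_{t_m}\le\tau\,(|x|+\delta+w^*)^2. \tag{4.5}$$
The numerator in (4.4) equals $2\tau\sin\delta\sin x+e+e'$. Here
$$|e|\le2\tau w^*(|x|+\delta+w^*),$$
and $e'$ is the integral of $\pm g(D)\,dW^3$ over the two halves.

Let $q$ be the supremum of $\|g(D_t)\|_4$ over the interval. The Lipschitz property, (4.5) and Burkholder's inequality give
$$q\le\tau^{3/2}+C\tau(x^2+\lambda^2\tau)+C\sqrt\tau\,q.$$
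For small $r$ and $h$, the last term can be absorbed on the left. Also $\|e'\|_4\le C\sqrt\tau\,q$. Using $|x|\le1$, $\lambda\sqrt\tau\le1$ and $\sin\delta\ge\delta/2$, we obtain
$$\frac{\|e+e'\|_4}{2\tau\sin\delta}\le\frac C\lambda|x|+C\sqrt\tau.$$
Now
$$x_{m+1}=x-\sin x+(K_{t_{m+1}}-K_{t_m})-\frac{e+e'}{2\tau\sin\delta},$$
and $|x-\sin x|\le|x|/6$. Fix $\lambda$ so large that
$$\|x_{m+1}\|_4\le\tfrac12|x_m|+C\sqrt{\tau_m}.$$
For $p=2$ and $p=4$, it follows that on $\{m<\bar m\}$,
$$E[x_{m+1}^p\mid\mathcal F_{t_m}]\le\tfrac12x_m^p+C\tau_m^{p/2}.$$
Sum over $m<\bar m$, and use $x_0=0$ and $\sum_{m<\bar m}\tau_m\le1$. This gives
$$E\sum_{m\le\bar m}x_m^2\le C,\qquad P(|x_{\bar m}|>1)\le E\sum_{m\le\bar m}x_m^4\le C\big(g(r)^{2/3}+h\big). \tag{4.6}$$

**Step 3: Osgood's argument.** By (4.5) and (4.6), the variable
$$V=\sum_{m<\bar m}\frac{R_{t_{m+1}}-R_{t_m}}{\tau_m}$$
has expectation bounded independently of $r$ and $h$. Fix $\Lambda\ge1$. On $\{M^*\le\Lambda\}$, (4.3) gives $\tau_m\le g(\Lambda v)^{2/3}+h$ for all $v\ge R_{t_m}$. On this event, therefore,
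$$V\ge\int_0^{R_{t_{\bar m}}}\frac{dv}{g(\Lambda v)^{2/3}+h}.$$
By hypothesis, the integral over $[0,r/\Lambda]$ tends to infinity as $h\downarrow0$. By Markov's inequality,
$$P\big(M^*\le\Lambda,\ R_{t_{\bar m}}>r/\Lambda\big)\to0\qquad\text{as }h\downarrow0.$$

Suppose $M^*\le\Lambda$, $R_{t_{\bar m}}\le r/\Lambda$ and $|x_{\bar m}|\le1$. Then $D\le r$ on $[0,t_{\bar m}]$, so $t_{\bar m}\ge1$ and $D_1\le r$. Letting $h\downarrow0$, we get
$$J_s\le ar+Cg(r)^{2/3}+\sup_uP(M^*>\Lambda).$$
Finally, let $r\downarrow0$ and $\Lambda\to\infty$. ∎

## 5. Discussion and Conclusion

Under A1–A3, vanishing measurement noise, vanishing delay and sampling on arbitrarily fine grids all lead to one value, $J_s$. For individually dominated measurements and for linear systems, this is the optimal cost over all well-posed policies. In those cases the Girsanov formulation can be used at an arbitrarily small loss. For linear teams, the proof also shows which information can be exchanged at no cost in the limit. In particular, if the enlarged spaces $\mathcal O_i$ all coincide, the limit equals that of the centralized problem with pooled measurements.

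For nonlinear systems, $J_s$ can exceed $J^*$, much as smooth competitors can miss the infimum in the Lavrentiev phenomenon. By Proposition 3.4, a well-posed policy that beats $J_s$ must be discontinuous in the measurement path, as the differentiator in Section 4.1 is. Discontinuity alone does not cause the gap, however. The same policy is optimal for every $g$ in Theorem 4.1, and its cost can be approached under small noise exactly when the Osgood integral diverges.

We have proved this criterion only for the family (4.1). A criterion for general degenerate diffusions remains open. Our results also do not cover quadratic costs with unbounded actions, and they do not decide whether $J_s=J^*$ for all uniformly elliptic diffusions with a controlled diffusion matrix and noiseless partial measurements.
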